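# Minimax Rates for Functional Kernel Machine Regression with Exponentially Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recordings from wearable devices can yield far more functional principal component features than subjects. Naiman and Song fit such data by a kernel machine whose inputs are rescaled by a vector carrying a sparse group lasso penalty, and they obtained a convergence rate under an entropy assumption. We prove a finite-sample oracle inequality for the same estimator without that assumption. It holds for any number $s$ of features and a broad class of radial kernels. With $n$ subjects, the squared error is $O_p\{n^{-1/2}+(\log s/n)^{2/3}\}$. For Matérn kernels, no estimator can improve either exponent. For the Gaussian kernel, confining the scaling vector to a ball gives the minimax rate, which is $(\log s/n)^{2/3}$ for large $s$ and changes form at two smaller orders of $s$. For fixed $s$ and a design with bounded density, the entropy assumption cannot deliver a rate faster than $n^{-(s+2)/(2s+2)}$, whereas the Gaussian estimator attains $(\log n)^s/n$ for a nonvanishing signal. The main tool is an exact Poisson representation of the rescaled kernel.

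**Keywords:** effective dimension; functional predictor; kernel machine; minimax rate; oracle inequality; sparse group regularization

## 1. Introduction

An accelerometer records several curves for each participant in a health study, and each curve can be decomposed into many features. These features may affect an outcome nonlinearly and in combination. A flexible model should therefore keep many of them and let the data determine their importance. This paper determines the statistical cost of doing so in the functional kernel machine regression (FKMR) of Naiman and Song [1]. We first review the three lines of work on which the problem rests.

### 1.1. Functional Regression

Functional principal component (FPC) analysis replaces a curve by a sequence of scores. Müller and Yao [2] modeled an outcome additively in the leading scores. Zhu, Yao, and Zhang [3] transformed the scores to the unit interval and selected among them by regularization. A sample of size $n$ provides up to $n-1$ scores per functional predictor. A theory that avoids early truncation must thus allow the total number $s$ of features to exceed $n$.

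### 1.2. Least-Squares Kernel Machine

Liu, Lin, and Ghosh [4] combined linear covariate effects with a function $h$ in a reproducing kernel Hilbert space (RKHS). FKMR evaluates $h$ at the coordinatewise product $\gamma\circ\mathbf z$ of a scaling vector and the features, and it penalizes both $h$ and $\gamma$.

The main result of [1], Theorem 2, omits the linear term. It assumes that a normalized class of the functions $h(\gamma\circ\cdot)$ has entropy $O(u^{-2\psi})$ at radius $u$, for some $\psi\in(0,1)$. It then bounds the squared empirical error by $O_p(n^{-1/(1+\psi)})$ and the fitted penalty by $O_p(1)$. The assumption is verified there after confining $\gamma$ to the unit ball, using a covering whose logarithmic size is proportional to $s$. Appendix B shows that, without this confinement, it forces $\psi\ge s/(s+2)$ even for the Gaussian kernel.

### 1.3. Feature Selection

Selection by rescaling the inputs of a kernel appears in [5–8]. Chen et al. [9] studied rates and selection consistency when the truth is a finite kernel expansion in finitely many variables. Yu, Wang, and Zeng [10] proved consistency of a local minimizer for a product kernel in very high dimension. Ruan, Liu, and Jordan [11] obtained selection guarantees for $n\gg\log s$, applying Maurey's method to a bounded set of weights. Huang et al. [12] treated general linear maps of the inputs, with a risk bound polynomial in the ambient dimension. Minimax rates are known for exactly sparse smooth functions [13], and for approximately sparse linear [14] and additive [15] models.

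To our knowledge, the minimax rate has not been determined for the class defined by the FKMR penalty. In this class every feature may be active and interactions of every order are allowed. We show that learning $\gamma$ adds at most a multiple of $(\log s/n)^{2/3}$ to the error bound for a known kernel, and that this term is unavoidable for large $s$. The exponent is that of linear regression over an $\ell_{2/3}$ ball [14], as the product of an $\ell_2$ vector and an $\ell_1$ vector suggests. The main work is to show that the nonlinear part costs no more.

Several ingredients are borrowed. Bounding the complexity of kernel learning by a second-order chaos follows [16], and writing a function as an average of sparse ones is Maurey's idea. The weighted union bound follows [17]. The power-sum argument in Lemma 1(b) follows [18], and the sparse packing in Theorem 4 follows [14]. Theorem 3 uses a form of the self-penalization effect studied in [19].

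Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B examines the entropy assumption.

## 2. Model and Estimation

Subject $i$ has scalar covariates $\mathbf x_i\in\mathbb R^q$ and features $\mathbf z_i\in\mathbb R^s$. The features form $p$ groups of sizes $s_1,\dots,s_p$, one for each functional predictor. We observe
$$\mathbf Y=\mathbf f_0+\boldsymbol\epsilon\in\mathbb R^n,$$
where the mean vector $\mathbf f_0$ is arbitrary. We condition on the covariates, the features, and $\mathbf f_0$. Let $\mathbf X$ have rows $\mathbf x_i^\top$, and write $(\mathbf u,\mathbf v)_n=\mathbf u^\top\mathbf v/n$, with norm $\|\cdot\|_n$.

Let $\mathcal H$ be the RKHS of a kernel $\mathcal K$ on $\mathbb R^s$. For $\theta=(\boldsymbol\beta,h,\gamma)$, let $\mathbf f_\theta$ have entries $\mathbf x_i^\top\boldsymbol\beta+h(\gamma\circ\mathbf z_i)$. The sparse group lasso penalty is
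$$\rho(\gamma)=(1-\delta)\sum_{\ell=1}^p\|\gamma^\ell\|_2+\delta\|\gamma\|_1,\qquad \delta\in[0,1].$$
It satisfies $\rho(\gamma)\le\|\gamma\|_1\le\omega\rho(\gamma)$, where $\omega=\{\delta+(1-\delta)/\max_\ell\sqrt{s_\ell}\}^{-1}$. Thus $\omega$ is bounded if $\delta>0$ is fixed or if the group sizes are bounded.

For $\lambda_1\in(0,1]$ and $\lambda_2>0$, the FKMR estimator $\hat\theta=(\hat{\boldsymbol\beta},\hat h,\hat\gamma)$ is any global minimizer of
$$J(\theta)=\|\mathbf Y-\mathbf f_\theta\|_n^2+\lambda_1\|h\|_{\mathcal H}^2+\lambda_2\rho(\gamma)\tag{1}$$
over $\boldsymbol\beta\in\mathbb R^q$, $h\in\mathcal H$, and $\gamma\in\mathcal G$. The *unrestricted* estimator has $\mathcal G=\mathbb R^s$ and is the estimator of [1]. The *restricted* estimator has $\mathcal G=\{\gamma:\rho(\gamma)\le L\}$. For continuous kernels both exist, because profiling out $(\boldsymbol\beta,h)$ leaves a continuous, coercive function of $\gamma$.

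We measure performance by
$$\mathcal E(\theta)=\|\mathbf f_\theta-\mathbf f_0\|_n^2+\lambda_1\|h\|_{\mathcal H}^2+\lambda_2\rho(\gamma),$$
which controls both quantities in Theorem 2 of [1].

## 3. Theoretical Guarantees

The following assumptions hold throughout.

**Assumption 1.** *For all $\mathbf u\in\mathbb R^n$, $E\exp(\mathbf u^\top\boldsymbol\epsilon)\le\exp(\sigma^2\|\mathbf u\|_2^2/2)$.*

**Assumption 2.** *The kernel is $\mathcal K(\mathbf u,\mathbf v)=\phi(\|\mathbf u-\mathbf v\|_2^2)$, where $\phi(x)=\int e^{-rx}\mu(dr)$ and $\mu$ is a probability measure on $(0,\infty)$ with finite mean $\kappa$.*

**Assumption 3.** *The features lie in $[0,1]^s$.*

By Schoenberg's theorem [20], every continuous radial kernel that is positive definite in all dimensions is a mixture of Gaussian kernels. Finiteness of $\kappa$ means that the unit ball of $\mathcal H$ is uniformly Lipschitz:
$$|h(\mathbf u)-h(\mathbf v)|^2\le2\kappa\|h\|_{\mathcal H}^2\|\mathbf u-\mathbf v\|_2^2.\tag{2}$$
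Examples are the Gaussian kernel $\phi(x)=e^{-\kappa x}$, inverse multiquadrics, and Matérn kernels of smoothness $\nu>1$. Below, "Matérn" always means $\nu>1$.

The transformed scores in [1,3] satisfy Assumption 3. Any other design satisfies it after a shift and a common rescaling, which multiplies $\kappa$ by the squared range. No condition is placed on correlations between features. In asymptotic statements, $\phi$, $\sigma$, and $q$ are fixed and $\omega$ is bounded.

Let $\mathbf K_\gamma$ have entries $\mathcal K(\gamma\circ\mathbf z_i,\gamma\circ\mathbf z_k)$. Define the effective dimension and the search cost by
$$\mathrm{df}(\gamma,\lambda)=\operatorname{tr}\{\mathbf K_\gamma(\mathbf K_\gamma+n\lambda\mathbf I)^{-1}\},$$
$$\mathcal C(\gamma,\lambda)=\log\frac{es}{\lambda}+\sum_{j=1}^s\left\{\log(es)\min\Big(1,\frac{\kappa\gamma_j^2}{\lambda}\Big)+\log\Big(1+\frac{\kappa\gamma_j^2}{\lambda}\Big)\right\}.$$

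**Lemma 1** (Effective dimension)**.** *Let $\lambda\in(0,1]$.*

*(a) For every $\gamma$, $\mathrm{df}(\gamma,\lambda)\le1/\lambda$.*

*(b) For the Gaussian kernel, $\|\gamma\|_\infty\le L$, and $\psi\in(0,1]$,*
$$\mathrm{df}(\gamma,\lambda)\le\lambda^{-\psi}\exp\Big(C\sum_j|\gamma_j|^{2\psi}\Big),\qquad C=C(\kappa,L,\psi).$$

*(c) Let $V(\gamma)=\prod_j\lceil\max(1,|\gamma_j|)\rceil$. Put $D(\lambda)=\log^s(e/\lambda)$ for the Gaussian kernel and $D(\lambda)=\lambda^{-s/(s+2\nu)}$ for a Matérn kernel. Then $\mathrm{df}(\gamma,\lambda)\le CV(\gamma)D(\lambda)$, with $C=C(\phi,s)$.*

The next theorem replaces the entropy assumption.

**Theorem 1** (Uniform noise bound)**.** *There is an absolute constant $A$ with the following property. For each $t>0$, with probability at least $1-e^{-t}$, simultaneously for all $\theta\in\mathbb R^q\times\mathcal H\times\mathbb R^s$ and $\lambda\in(0,1]$,*
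$$(\boldsymbol\epsilon,\mathbf f_\theta-\mathbf f_0)_n^2\le\frac{A\sigma^2}{2n}\{\mathrm{df}(\gamma,\lambda)+\mathcal C(\gamma,\lambda)+q+t\}\{\|\mathbf f_\theta-\mathbf f_0\|_n^2+\lambda\|h\|_{\mathcal H}^2\}.\tag{3}$$

A feature with $\kappa\gamma_j^2<\lambda$ is charged only the fraction $\kappa\gamma_j^2/\lambda$ of the usual selection cost $\log(es)$. This allows the penalty in (1) to absorb the search cost under the tuning condition
$$\lambda_2\sqrt{\lambda_1}\ge4A\omega\sqrt\kappa\,\sigma^2\,\frac{\log(es)}n.\tag{4}$$

**Theorem 2** (Oracle inequality)**.** *Put $b=n\lambda_2/(2A\omega\sigma^2)$ and $\Delta=\log(es/\lambda_1)+q+t+\Delta_0$. Here $\Delta_0=0$ if (4) holds, and $\Delta_0=s\log[es\{1+\kappa/(\lambda_1b^2)\}]$ otherwise. On the event of Theorem 1, for every $\theta$ with $\gamma\in\mathcal G$,*
$$\mathcal E(\hat\theta)\le3\mathcal E(\theta)+\frac{2A\sigma^2}{n}\{\mathrm{df}(\hat\gamma,\lambda_1)+\mathrm{df}(\gamma,\lambda_1)+2\Delta\}.\tag{5}$$
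*The tuning parameters may depend on the data.*

**Corollary 1** (Arbitrary dimension)**.** *Take*
$$\lambda_1=\lambda_2=\lambda=\max\left[\sigma n^{-1/2},\ \{4A\omega\sqrt\kappa\,\sigma^2\log(es)/n\}^{2/3}\right],$$
*and suppose $\lambda\le1$. With probability at least $1-e^{-t}$, the unrestricted estimator satisfies*
$$\mathcal E(\hat\theta)\le3\inf_\theta\mathcal E(\theta)+8A\lambda+4A\sigma^2\,\frac{\log(es)+q+t}{n}.\tag{6}$$
*In particular, let $\mathbf f_0=\mathbf f_{\theta_0}$ with $\|h_0\|_{\mathcal H}^2+\rho(\gamma_0)=O(1)$, and let $\log s=o(n)$. Then*
$$\|\mathbf f_{\hat\theta}-\mathbf f_0\|_n^2=O_p\left\{n^{-1/2}+\Big(\frac{\log s}n\Big)^{2/3}\right\},\qquad\|\hat h\|_{\mathcal H}^2+\rho(\hat\gamma)=O_p(1).\tag{7}$$
*If also $q=0$ and the $\mathbf z_i$ are i.i.d. from any law $P$, the same rate holds for the squared $L^2(P)$ error.*

This tuning does not involve $h_0$ or $\gamma_0$. Inequality (6) also covers estimated FPC scores. Suppose the outcome follows the model with exact scores $\mathbf z_i^*$, while the fit uses scores $\mathbf z_i$ computed from the curves. By (2), the approximation error in $\mathcal E(\theta_0)$ is at most
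$$2\kappa\|h_0\|_{\mathcal H}^2\sum_j\gamma_{0j}^2\,\frac1n\sum_i(z_{ij}-z_{ij}^*)^2.$$
Errors in irrelevant scores do not enter this bound.

For fixed $s$, a nonvanishing signal prevents $\hat\gamma$ from becoming large, and the rate improves.

**Theorem 3** (Fixed dimension)**.** *Let $s$ be fixed and the $\mathbf z_i$ be i.i.d. with a bounded density. Let $\mathbf f_0=\mathbf f_{\theta_0}$ for a fixed $\theta_0$, and suppose $\inf_{\boldsymbol\beta}\|\mathbf f_0-\mathbf X\boldsymbol\beta\|_n\ge c_0>0$ with probability tending to one. Put*
$$r_n=(\log n)^s/n\ \ \text{(Gaussian)},\qquad r_n=n^{-(2\nu+s)/(2\nu+2s)}\ \ \text{(Matérn)}.$$
*For every sufficiently large constant $B$, the unrestricted estimator with $\lambda_1=\lambda_2=Br_n$ satisfies $\mathcal E(\hat\theta)=O_p(r_n)$.*

Both rates are faster by a power of $n$ than $n^{-(s+2)/(2s+2)}$, the limit of the entropy approach for this estimator (Appendix B).

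To assess optimality, fix $R,L>0$ and take $q=0$. Define
$$\mathcal F=\{\mathbf f_\theta:\|h\|_{\mathcal H}\le R,\ \rho(\gamma)\le L\},\qquad\mathcal R_n=\inf_{\tilde{\mathbf f}}\sup_{\mathbf f_0\in\mathcal F}E\|\tilde{\mathbf f}-\mathbf f_0\|_n^2.$$
The infimum is over all estimators, and the expectation is conditional on the design.

**Theorem 4** (Minimax rates)**.** *Let $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$, let the $z_{ij}$ be independent and uniform on $[0,1]$, and let $\log s=o(n)$. Fix $\varepsilon\in(0,1/6)$. The following hold with probability tending to one over the design.*

*(a) For the Gaussian kernel,*
$$\mathcal R_n\asymp\begin{cases}n^{-2a/(3a-1)+o(1)},& s=(\log n)^{a+o(1)},\ a>1,\\ n^{-2/3},& n^\varepsilon\le s\le n^{1/3-\varepsilon},\\ (\log s/n)^{2/3},& s\ge n^{1/3+\varepsilon}.\end{cases}$$
*The restricted estimator with suitable $\lambda_1=\lambda_2$ attains each rate.*

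*(b) For a Matérn kernel and $s\to\infty$, there are constants $c,C>0$ such that*
$$c\{n^{-1/2-\varepsilon}+(\log s/n)^{2/3}\}\le\mathcal R_n\le C\{n^{-1/2}+(\log s/n)^{2/3}\}.$$
*The unrestricted estimator attains the upper bound.*

*The upper bounds hold for every design in $[0,1]^s$.*

Thus neither exponent in (7) can be improved. For Matérn kernels with $\log s\ge n^{1/4}$, the unrestricted estimator is minimax up to a constant. The proofs are given in Appendices A.1–A.6.

## 4. Conclusions

For radial kernels satisfying Assumption 2, the FKMR estimator needs no entropy assumption and is consistent whenever $\log s=o(n)$. Its oracle inequality accommodates scalar covariates, misspecification, and estimated scores. The cost of learning the scaling vector is of exact order $(\log s/n)^{2/3}$ when $s$ is large.

As in [1], the results concern global minimizers of a nonconvex criterion, and they do not establish selection consistency. Our kernel class is narrower than the abstract class allowed there. In growing dimension, the Gaussian minimax rates are proved for the restricted estimator, while for the unrestricted one we prove only (7). The Matérn bounds leave a gap smaller than any power of $n$ in their first term.

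## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They are absolute in Appendix A.2.

For a positive semidefinite matrix $\mathbf M$, put $S(\mathbf M)=\mathbf M(\mathbf M+n\lambda\mathbf I)^{-1}$. Completing the square gives
$$\mathbf x^\top S(\mathbf M)\mathbf x=\min_{\mathbf u}\left\{\|\mathbf x-\mathbf u\|_2^2+\frac{\mathbf u^\top\mathbf M\mathbf u}{n\lambda}\right\},\tag{A1}$$
with minimizer $\mathbf u=\{\mathbf I-S(\mathbf M)\}\mathbf x$. Hence $\operatorname{tr}S(\mathbf M)$ is concave in $\mathbf M$. Inserting the minimizer for $\mathbf M_2$ into the problem for $\mathbf M_1$ also shows that
$$\mathbf M_1\preceq2\mathbf M_2+2\mathbf M_3\ \Longrightarrow\ S(\mathbf M_1)\preceq2S(\mathbf M_2)+\frac2{n\lambda}\mathbf T\mathbf M_3\mathbf T,\qquad\mathbf T=\mathbf I-S(\mathbf M_2).\tag{A2}$$

Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\mathbf K_\gamma/n$. They sum to one. The vectors $(h(\gamma\circ\mathbf z_i))_i$ with $\|h\|_{\mathcal H}\le1$ fill an ellipsoid with semi-axes $\sqrt{\eta_k}$ in the norm $\|\cdot\|_n$. By comparison of volumes in the span of the first $k$ axes, covering it at radius $\sqrt{\eta_k}/2$ takes at least $2^k$ balls. Therefore, if its entropy at every radius $u$ is at most $C(T/u)^{2\psi}$, then
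$$\eta_k\le C'T^2k^{-1/\psi}.\tag{A3}$$

### Appendix A.1. Proof of Lemma 1

Part (a) follows from $\mathrm{df}\le\sum_k\eta_k/\lambda$.

For (b), use the expansion $\mathcal K(\mathbf u,\mathbf v)=\sum_{\alpha\in\mathbb N_0^s}e_\alpha(\mathbf u)e_\alpha(\mathbf v)$, where
$$e_\alpha(\mathbf u)=e^{-\kappa\|\mathbf u\|_2^2}\{(2\kappa)^{|\alpha|}/\alpha!\}^{1/2}\mathbf u^\alpha.\tag{A4}$$
The vector $\mathbf e_\alpha=(e_\alpha(\gamma\circ\mathbf z_i))_i$ satisfies $\|\mathbf e_\alpha\|_n^2\le b_\alpha:=\prod_j(2\kappa\gamma_j^2)^{\alpha_j}/\alpha_j!$. Since $\mathbf K_\gamma=\sum_\alpha\mathbf e_\alpha\mathbf e_\alpha^\top$,
$$\mathrm{df}(\gamma,\lambda)=\sum_\alpha\mathbf e_\alpha^\top(\mathbf K_\gamma+n\lambda\mathbf I)^{-1}\mathbf e_\alpha\le\sum_\alpha\min(1,b_\alpha/\lambda).\tag{A5}$$
The last sum is at most $\lambda^{-\psi}\prod_j\sum_{k\ge0}\{(2\kappa\gamma_j^2)^k/k!\}^\psi$. Each factor is at most $1+C|\gamma_j|^{2\psi}$, which proves (b).

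For (c), first suppose $\|\gamma\|_\infty\le1$. In the Gaussian case, split (A5) at degree $k=\lceil\log(e/\lambda)\rceil$:
$$\mathrm{df}\le k^s+\lambda^{-1}\sum_{l\ge k}(2\kappa s)^l/l!\le k^s+\lambda^{-1}e^{-k}e^{2e\kappa s}\le CD(\lambda).$$
In the Matérn case, $\mathcal H$ is the Sobolev space of order $\nu+s/2$, with an equivalent norm [20]. On a unit cube its unit ball has uniform-norm entropy $O(u^{-2\psi})$, where $\psi=s/(s+2\nu)$ [21]. By (A3), $\mathrm{df}\le\sum_k\min(1,Ck^{-1/\psi}/\lambda)\le C\lambda^{-\psi}$.

For general $\gamma$, divide $[0,1]^s$ into $V(\gamma)$ boxes, each mapped by $\mathbf z\mapsto\gamma\circ\mathbf z$ into a translate of the unit cube. Conjugate $\mathbf K_\gamma$ by a diagonal matrix of random signs, constant within boxes and independent between them. This preserves $\operatorname{tr}S$, and the average is block diagonal. By concavity, $\mathrm{df}(\gamma,\lambda)$ is at most the sum of $\operatorname{tr}S$ over the blocks. Replacing $n$ by the size of a block can only increase its term. Translation invariance and the first case then bound each term by $CD(\lambda)$. □

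### Appendix A.2. Proof of Theorem 1

Put $\mathbf z_0=\mathbf 0$. For $0\le i,k\le n$, let $\mathbf d_{ik}\in[0,1]^s$ have entries $(z_{ij}-z_{kj})^2$. For $\mathbf w\in[0,\infty)^s$, let $\mathbf K(\mathbf w)=(\phi(\mathbf w^\top\mathbf d_{ik}))_{1\le i,k\le n}$, so that $\mathbf K_\gamma=\mathbf K(\gamma\circ\gamma)$.

Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf f_0$ and the columns of $\mathbf X$. Put $\mathbf Q=\mathbf I-\mathbf P$ and $\mathbf S_{\mathbf w}=S\{\mathbf Q\mathbf K(\mathbf w)\mathbf Q\}$. Let $\mathbf g\sim N(\mathbf 0,\mathbf I_n)$.

**Lemma A1.** *Fix $\lambda>0$, $\mathbf w\ge\mathbf 0$, and $W\ge0$. Let $\mathcal V=\{\mathbf v\ge\mathbf 0:\|\mathbf v\|_1\le W\}$. Then*
$$\operatorname{tr}\mathbf S_{\mathbf w}\le2\operatorname{tr}\mathbf S_{\mathbf w+\mathbf v}+4\kappa W/\lambda\quad\text{for all }\mathbf v\in\mathcal V,\tag{A6}$$
$$E\sup_{\mathbf v\in\mathcal V}\mathbf g^\top\mathbf S_{\mathbf w+\mathbf v}\mathbf g\le2\operatorname{tr}\mathbf S_{\mathbf w}+48\kappa W\log(es)/\lambda.\tag{A7}$$

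**Proof.** *Step 1: Comparison of kernels.* Fix $r>0$. Choose unit vectors $a_1,\dots,a_n$ and $b_0,\dots,b_n$ with
$$\langle a_i,a_k\rangle=e^{-r\mathbf w^\top\mathbf d_{ik}},\qquad\langle b_i,b_k\rangle=e^{-r\mathbf v^\top\mathbf d_{ik}}.$$
The Gram matrices of $(a_i\otimes b_i)_i$ and $(a_i\otimes b_0)_i$ integrate under $\mu$ to $\mathbf K(\mathbf w+\mathbf v)$ and $\mathbf K(\mathbf w)$. The differences $a_i\otimes(b_i-b_0)$ have Gram matrix
$$\mathbf M_r(\mathbf v)_{ik}=e^{-r\mathbf w^\top\mathbf d_{ik}}\left(e^{-r\mathbf v^\top\mathbf d_{ik}}-e^{-r\mathbf v^\top\mathbf d_{i0}}-e^{-r\mathbf v^\top\mathbf d_{k0}}+1\right).$$
With $\mathbf M(\mathbf v)=\int\mathbf M_r(\mathbf v)\mu(dr)\succeq0$, it follows that
$$\mathbf K(\mathbf w+\mathbf v)\preceq2\mathbf K(\mathbf w)+2\mathbf M(\mathbf v),\qquad\mathbf K(\mathbf w)\preceq2\mathbf K(\mathbf w+\mathbf v)+2\mathbf M(\mathbf v).\tag{A8}$$
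Each diagonal entry of $\mathbf M_r(\mathbf v)$ is at most $2rW$, so $\operatorname{tr}\mathbf M(\mathbf v)\le2n\kappa W$. Conjugate the second inequality in (A8) by $\mathbf Q$, apply (A2), and take traces. This gives (A6).

*Step 2: Poisson representation.* For $\mathbf m\in\mathbb N_0^s$ and $\mathbf d\in[0,1]^s$, put $\pi_{\mathbf m}(\mathbf d)=\prod_j(1-d_j)^{m_j}\in[0,1]$, with $0^0=1$. Let $\mathbf N$ have independent Poisson coordinates with means $rv_j$. The Poisson generating function gives
$$e^{-r\mathbf v^\top\mathbf d}=E_{\mathbf N}\pi_{\mathbf N}(\mathbf d),\qquad E_{\mathbf N}\|\mathbf N\|_1\le rW.$$
Consequently $\mathbf M_r(\mathbf v)=E_{\mathbf N}\mathbf B_{r,\mathbf N}$, where
$$(\mathbf B_{r,\mathbf m})_{ik}=e^{-r\mathbf w^\top\mathbf d_{ik}}\{\pi_{\mathbf m}(\mathbf d_{ik})-\pi_{\mathbf m}(\mathbf d_{i0})-\pi_{\mathbf m}(\mathbf d_{k0})+1\}.$$
These symmetric matrices do not depend on $\mathbf v$. Their entries are bounded by $2$ in absolute value, and $\mathbf B_{r,\mathbf 0}=\mathbf 0$. They need not be positive semidefinite.

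*Step 3: The supremum over $\mathbf v$.* The eigenvalues $\tau_i$ of $\mathbf B_{r,\mathbf m}/(8n)$ satisfy $\sum\tau_i\le1/4$ and $\sum\tau_i^2\le1/16$. Since $-\frac12\log(1-2\tau)\le\tau+2\tau^2$ for $|\tau|\le1/4$,
$$E\exp\{\mathbf g^\top\mathbf B_{r,\mathbf m}\mathbf g/(8n)\}\le e^{3/8}<2.$$
Define
$$\Xi_r=\sup_{\mathbf m\ne\mathbf 0}\frac{(\mathbf g^\top\mathbf B_{r,\mathbf m}\mathbf g)_+}{8n\|\mathbf m\|_1}.$$
At most $s^k$ vectors $\mathbf m$ have $\|\mathbf m\|_1=k$. For $x\ge0$, Markov's inequality therefore gives
$$\Pr\{\Xi_r>\log(3s)+x\}\le\sum_{k\ge1}2s^k(3s)^{-k}e^{-kx}\le e^{-x}.$$
Thus $E\Xi_r\le3\log(es)$. By Step 2, $\mathbf g^\top\mathbf M_r(\mathbf v)\mathbf g\le8nrW\Xi_r$ for all $\mathbf v\in\mathcal V$. Set $H(\mathbf x)=\sup_{\mathbf v\in\mathcal V}\mathbf x^\top\mathbf M(\mathbf v)\mathbf x$. Integrating over $r$ yields
$$EH(\mathbf g)\le24n\kappa W\log(es).$$

*Step 4: Conclusion.* By (A2) and the first inequality in (A8),
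$$\sup_{\mathbf v\in\mathcal V}\mathbf g^\top\mathbf S_{\mathbf w+\mathbf v}\mathbf g\le2\mathbf g^\top\mathbf S_{\mathbf w}\mathbf g+\frac2{n\lambda}H\{\mathbf Q(\mathbf I-\mathbf S_{\mathbf w})\mathbf g\}.$$
The argument of $H$ has covariance at most $\mathbf I$, so adding an independent centered Gaussian vector makes it standard normal. As $H$ is convex, Jensen's inequality gives $EH\{\mathbf Q(\mathbf I-\mathbf S_{\mathbf w})\mathbf g\}\le EH(\mathbf g)$. This proves (A7). □

We now prove the theorem. We use Talagrand's comparison theorem in the following form ([22], Theorem 4.1). Under Assumption 1, for any subset $\mathcal T$ of the Euclidean unit ball and $x>0$, with probability at least $1-2e^{-x}$,
$$\sup_{\mathbf u\in\mathcal T}|\mathbf u^\top\boldsymbol\epsilon|\le C\sigma\Big(E\sup_{\mathbf u\in\mathcal T}|\mathbf u^\top\mathbf g|+\sqrt x\Big).\tag{A9}$$

For $l,k\in\mathbb N_0$ and $\mathbf m\in\mathbb N_0^s$, take $\lambda=2^{-l}$, $\mathbf w=\lambda\mathbf m/\kappa$, $W=\lambda k/\kappa$, and
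$$x=t+\log26+l+k+\sum_{j:m_j\ge1}\log(sm_j^2).$$
Apply (A9) to $\mathcal T=\{\mathbf S_{\mathbf w+\mathbf v}^{1/2}\mathbf u:\mathbf v\in\mathcal V,\ \|\mathbf u\|_2\le1\}$. Jensen's inequality and (A7) give
$$\sup_{\mathbf v\in\mathcal V}\boldsymbol\epsilon^\top\mathbf S_{\mathbf w+\mathbf v}\boldsymbol\epsilon\le C\sigma^2\{\operatorname{tr}\mathbf S_{\mathbf w}+k\log(es)+x\}.\tag{A10}$$
The failure probabilities, summed over all $(l,k,\mathbf m)$, total at most
$$\frac{e^{-t}}{13}(1-e^{-1})^{-2}\Big(1+\frac{\pi^2}{6s}\Big)^s\le e^{-t}.$$

Given $\gamma$ and $\lambda=2^{-l}$, put $y_j=\kappa\gamma_j^2/\lambda$. Choose $m_j=\lfloor y_j\rfloor$ and $k=\lceil\sum_j\min(1,y_j)\rceil$. Then $\mathbf v=\gamma\circ\gamma-\mathbf w$ lies in $\mathcal V$. The ordered eigenvalues of $\mathbf Q\mathbf K_\gamma\mathbf Q$ are bounded by those of $\mathbf K_\gamma$, so (A6) gives $\operatorname{tr}\mathbf S_{\mathbf w}\le2\,\mathrm{df}(\gamma,\lambda)+4k$. Also $k\log(es)+x\le C\mathcal C(\gamma,\lambda)+t$. Hence (A10) yields
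$$\boldsymbol\epsilon^\top\mathbf S_{\gamma\circ\gamma}\boldsymbol\epsilon\le C\sigma^2\{\mathrm{df}(\gamma,\lambda)+\mathcal C(\gamma,\lambda)+t\}.\tag{A11}$$
For any other $\lambda\in(0,1]$, take the dyadic $\lambda'\in[\lambda,2\lambda)$. The matrix $\mathbf S_{\gamma\circ\gamma}$ at $\lambda$ is at most twice that at $\lambda'$, and both $\mathrm{df}$ and $\mathcal C$ decrease in $\lambda$. Thus (A11) holds for all $\gamma$ and $\lambda$. A further use of (A9) gives $\|\mathbf P\boldsymbol\epsilon\|_2^2\le C\sigma^2(q+1+t)$ with probability at least $1-e^{-t}$.

Finally, let $\mathbf e=\mathbf f_\theta-\mathbf f_0$, $\mathbf h=(h(\gamma\circ\mathbf z_i))_i$, and $\mathbf u=(\mathbf I-\mathbf S_{\gamma\circ\gamma})\boldsymbol\epsilon$. Since $\mathbf Q\mathbf e=\mathbf Q\mathbf h$,
$$\boldsymbol\epsilon^\top\mathbf e=(\mathbf P\boldsymbol\epsilon)^\top\mathbf P\mathbf e+(\boldsymbol\epsilon-\mathbf u)^\top\mathbf Q\mathbf e+\mathbf u^\top\mathbf Q\mathbf h.$$
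The reproducing property gives $|\mathbf u^\top\mathbf Q\mathbf h|^2\le\|h\|_{\mathcal H}^2\,\mathbf u^\top\mathbf Q\mathbf K_\gamma\mathbf Q\mathbf u$. By the Cauchy–Schwarz inequality and (A1),
$$(\boldsymbol\epsilon^\top\mathbf e)^2\le\big(\|\mathbf P\boldsymbol\epsilon\|_2^2+\boldsymbol\epsilon^\top\mathbf S_{\gamma\circ\gamma}\boldsymbol\epsilon\big)\big(\|\mathbf e\|_2^2+n\lambda\|h\|_{\mathcal H}^2\big).$$
Insert the two noise bounds with $t+\log2$ in place of $t$. Since $\mathcal C\ge1$, this proves (3). □

### Appendix A.3. Proof of Theorem 2

We claim that
$$\mathcal C(\gamma,\lambda_1)\le\log(es/\lambda_1)+\Delta_0+b\|\gamma\|_1.\tag{A12}$$
Both $\min(1,y)$ and $\log(1+y)$ are at most $\sqrt y$. The sum in $\mathcal C$ is therefore at most $2\log(es)\sqrt{\kappa/\lambda_1}\,\|\gamma\|_1$, which proves (A12) under (4). In the other case, use $\min(1,y)\le1$ and
$$\log\Big(1+\frac{\kappa\gamma_j^2}{\lambda_1}\Big)\le\log\Big(1+\frac\kappa{\lambda_1b^2}\Big)+\log(1+b^2\gamma_j^2)\le\log\Big(1+\frac\kappa{\lambda_1b^2}\Big)+b|\gamma_j|.$$

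By the choice of $b$, $A\sigma^2b\|\gamma\|_1/n\le\lambda_2\rho(\gamma)/2$. Combining (3), (A12), and $2\sqrt{xy/2}\le x+y/2$, we obtain for every $\theta$
$$2|(\boldsymbol\epsilon,\mathbf f_\theta-\mathbf f_0)_n|\le\frac12\mathcal E(\theta)+\frac{A\sigma^2}n\{\mathrm{df}(\gamma,\lambda_1)+\Delta\}.$$
The inequality $J(\hat\theta)\le J(\theta)$ is equivalent to
$$\mathcal E(\hat\theta)\le\mathcal E(\theta)+2(\boldsymbol\epsilon,\mathbf f_{\hat\theta}-\mathbf f_0)_n-2(\boldsymbol\epsilon,\mathbf f_\theta-\mathbf f_0)_n.$$
Bounding both noise terms and rearranging gives (5). □

### Appendix A.4. Proof of Corollary 1

Condition (4) holds. In (5), use $\mathrm{df}\le1/\lambda$, $\log(1/\lambda)\le1/\lambda$, and $\sigma^2/(n\lambda)\le\lambda$. This gives (6), and taking $\theta=\theta_0$ gives (7).

For the last assertion, let $f_0=h_0(\gamma_0\circ\cdot)$. Consider the functions $f=h(\gamma\circ\cdot)$ with $\|h\|_{\mathcal H}\le R$ and $\rho(\gamma)\le L$, which are bounded by $R$. By (7), for large constants $R$ and $L$, this class contains $f_0$ and, with arbitrarily high probability, the fitted function. Lemma 1(a) and (A12) give $\mathrm{df}+\mathcal C\le Cn\lambda$ on the class.

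Apply Theorem 1 to independent random signs and integrate over $t$. For every design, the empirical Rademacher average of $\{f-f_0:\|f-f_0\|_n^2\le x\}$ is at most $C\sqrt{\lambda(x+\lambda)}$. By contraction, a bound $\varphi(x)$ of the same form holds for the squares $(f-f_0)^2$.

We now use Theorem 6.1 of [23]. Suppose a class of functions $g$ with values in $[0,M]$ has empirical Rademacher average at most $\varphi(x)$ on $\{P_ng\le x\}$. Suppose also that $\varphi$ is nondecreasing, $\varphi(x)/\sqrt x$ is nonincreasing, and $\varphi(x^*)=x^*>0$. Then, with probability at least $1-e^{-t}$, every $g$ in the class satisfies
$$Pg\le2P_ng+C\{x^*+M(t+\log\log n)/n\}.$$
Here $M=4R^2$ and $x^*=O(\lambda)$, which proves the assertion. □

### Appendix A.5. Proof of Theorem 3

We first show that, with probability tending to one,
$$\|\mathbf K_\gamma\|_{\mathrm{op}}/n\le C_1\{1/V(\gamma)+(\log n)/n\}\quad\text{for all }\gamma.\tag{A13}$$
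Axis-parallel boxes form a Vapnik–Chervonenkis class. By the relative deviation inequality ([24], Theorem 5.1), with probability tending to one every box $I$ satisfies $P_n(I)\le2P(I)+C(\log n)/n$.

Let $\mathcal J=\{j:|\gamma_j|>1\}$. If $\mathcal J$ is empty, (A13) is immediate. Otherwise $(\mathbf K_\gamma)_{ik}\le g_i(\mathbf z_k)$, where
$$g_i(\mathbf z)=\phi\Big(\max_{j\in\mathcal J}\gamma_j^2(z_j-z_{ij})^2\Big)\in[0,1].$$
The superlevel sets of $g_i$ in $[0,1]^s$ are boxes. Integrating the box inequality over the levels gives
$$P_ng_i\le C\prod_{j\in\mathcal J}|\gamma_j|^{-1}\int_{\mathbb R^{\mathcal J}}\phi(\|\mathbf u\|_\infty^2)\,d\mathbf u+C\frac{\log n}n.$$
The integral is finite for both kernels, and $\prod_{j\in\mathcal J}|\gamma_j|\ge2^{-s}V(\gamma)$. Bounding the operator norm by the largest row sum proves (A13).

Fix $t$ and $B\ge1$, and put $\lambda=Br_n$. Then $\Delta=O(\log n)=O(nr_n)$. Also $D(\lambda)/n\le Cr_n$, with $C$ independent of $B$. On the event of Theorem 1, (5) with $\theta=\theta_0$ and Lemma 1(c) give
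$$\mathcal E(\hat\theta)\le O(r_n)+2A\sigma^2\,\mathrm{df}(\hat\gamma,\lambda)/n.\tag{A14}$$
Since $n\lambda\to\infty$, Lemma 1(a) shows that $\mathcal E(\hat\theta)=o(1)$.

Intersect with (A13) and the event in the signal condition. For large $n$, the vector $\hat{\mathbf h}=\mathbf f_{\hat\theta}-\mathbf X\hat{\boldsymbol\beta}$ then has $\|\hat{\mathbf h}\|_n\ge c_0/2$. Therefore
$$\frac{c_0^2}4\le\frac{\|\mathbf K_{\hat\gamma}\|_{\mathrm{op}}}n\|\hat h\|_{\mathcal H}^2\le\frac{C_1\|\hat h\|_{\mathcal H}^2}{V(\hat\gamma)}+\frac{C_1\log n}{n\lambda}\mathcal E(\hat\theta).$$
The last term is $o(1)$, so $V(\hat\gamma)\le8C_1\|\hat h\|_{\mathcal H}^2/c_0^2$. By Lemma 1(c), the last term in (A14) is at most
$$C_2r_n\|\hat h\|_{\mathcal H}^2\le(C_2/B)\,\mathcal E(\hat\theta),$$
where $C_2$ does not depend on $B$ or $t$. For $B\ge2C_2$ it is absorbed into the left side. As $t$ is arbitrary, $\mathcal E(\hat\theta)=O_p(r_n)$. □

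### Appendix A.6. Proof of Theorem 4

*Upper bounds.* Inequalities (5) and (6) are linear in $t$, so they integrate to bounds in expectation. Corollary 1 gives the upper bound in (b).

For (a), Lemma 1(b) and Hölder's inequality give, for $0<\psi\le1/2$,
$$\sup_{\rho(\gamma)\le L}\mathrm{df}(\gamma,\lambda)\le\lambda^{-\psi}\exp(Cs^{1-2\psi}).$$
Apply (5) with $\theta=\theta_0$ and $\lambda_1=\lambda_2=\lambda$, as follows.

- In the first case, take $\lambda=n^{-2a/(3a-1)}$. For every fixed $\psi\in((a-1)/(2a),1/2]$, we have $s^{1-2\psi}=o(\log n)$. Hence $\mathrm{df}\le n^{(a-1)/(3a-1)+o(1)}$, while $\Delta_0=n^{o(1)}$.
- In the second case, take $\psi=1/2$ and $\lambda=n^{-2/3}$. Then $\mathrm{df}=O(n^{1/3})$ and $\Delta_0=O(s\log n)=o(n^{1/3})$.
- In the third case, take $\psi=1/2$ and let $\lambda$ give equality in (4). Then $\Delta_0=0$ and $\mathrm{df}+\log(es/\lambda)=O(n\lambda)$.

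Each case gives the stated rate.

*Two standard facts.* First, suppose $\mathcal F$ contains a $\|\cdot\|_n$-ball of radius $\varrho$ in an $M$-dimensional subspace. In an orthonormal basis, it then contains the cube with coordinates $\pm\min(\varrho/\sqrt M,\sigma/\sqrt n)$. Under the uniform prior on the vertices, estimation splits into $M$ two-point problems. Each has testing error at least $\Pr\{N(0,1)>1\}$. Thus
$$\mathcal R_n\ge c\min(\varrho^2,\sigma^2M/n).\tag{A15}$$

Second, let $g_1,\dots,g_M$ be orthonormal in $L^2(P)$, with $\sum_jg_j^2\le\Lambda$ pointwise. By the matrix Chernoff inequality [25], their empirical Gram matrix has smallest eigenvalue at least $1/2$, except with probability at most $Me^{-n/(8\Lambda)}$. This tends to zero when $M\le\Lambda=O(\sqrt n)$.

*The first two Gaussian lower bounds.* Take $k\le m\le s$, and let $\gamma$ equal $L/m$ on the first $m$ coordinates and zero elsewhere. For each $k$-subset $T$ of these coordinates, put
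$$g_T(\mathbf z)=e^{-\kappa\|\gamma\circ\mathbf z-\gamma/2\|_2^2}\Big(\frac{\sqrt{2\kappa}\,L}m\Big)^k\prod_{j\in T}(z_j-\tfrac12).$$
By (A4) and translation invariance, $\sum_Tc_Tg_T=h(\gamma\circ\cdot)$ for some $h$ with $\|h\|_{\mathcal H}^2\le\sum_Tc_T^2$. Reflection symmetry makes these $M=\binom mk$ functions orthogonal in $L^2(P)$. Their common squared norm $\varsigma^2$ satisfies
$$\varsigma^2\ge e^{-\kappa L^2/2}\Big(\frac{\kappa L^2}{6m^2}\Big)^k,\qquad g_T^2\le e^{\kappa L^2/2}3^k\varsigma^2.$$
If $3^kM=O(\sqrt n)$, the two facts give $\mathcal R_n\ge c\min(\varsigma^2,M/n)$.

In the first case, take $m=s$ and $k=\lfloor\log n/\{(3a-1)\log\log n\}\rfloor$. Using $(s/k)^k\le M\le(es/k)^k$, we find
$$3^k=n^{o(1)},\qquad M=n^{(a-1)/(3a-1)+o(1)},\qquad\varsigma^2\ge n^{-2a/(3a-1)+o(1)}.$$
In the second case, fix an integer $k>1/(3\varepsilon)$ and take $m=\lfloor n^{1/(3k)}\rfloor$. Then $M\asymp n^{1/3}$ and $\varsigma^2\ge cn^{-2/3}$. Both lower bounds follow.

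*The search lower bound.* Let $s\ge n^{1/3+\varepsilon}$. This argument applies to every kernel in Assumption 2. Put $k=\lceil(n/\log s)^{1/3}\rceil$, so that $k\to\infty$ and $k\log s=o(n)$.

The fraction of $k$-subsets of $\{1,\dots,s\}$ that meet a given one in more than $k/2$ elements is at most $2^k(k/s)^{k/2}$. Greedy selection therefore gives a family $\mathcal S$ of $k$-subsets with pairwise intersections of size at most $k/2$ and
$$\log|\mathcal S|\ge\frac k2\log\frac s{4k}\ge ck\log s.$$

For any vectors $\mathbf u_0$ and $\mathbf c$, the function
$$h(\mathbf u)=-2\phi'(\|\mathbf u-\mathbf u_0\|_2^2)\,\mathbf c^\top(\mathbf u-\mathbf u_0)$$
is the pointwise limit of $\{\mathcal K(\mathbf u,\mathbf u_0+x\mathbf c)-\mathcal K(\mathbf u,\mathbf u_0)\}/x$ as $x\to0$. These quotients have squared norm at most $2\kappa\|\mathbf c\|_2^2$. By weak compactness, $h$ lies in $\mathcal H$ and obeys the same bound.

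For $T\in\mathcal S$, take $\gamma=L\mathbf 1_T/k$, $\mathbf u_0=\gamma/2$, and $\mathbf c=c_1\mathbf 1_T/\sqrt k$, where $2\kappa c_1^2\le R^2$. This gives the member of $\mathcal F$
$$f_T=\tau\zeta_T\ell_T,\qquad\tau=\frac{2\kappa c_1L}k,\qquad\ell_T(\mathbf z)=k^{-1/2}\sum_{j\in T}(z_j-\tfrac12).$$
Here $\zeta_T$ is $-\phi'/\kappa$ evaluated at a point of $[0,L^2/(4k)]$. Thus $0.9\le\zeta_T\le1$ for large $n$.

The variables $\ell_T$ and $\ell_T-\ell_{T'}$ are sub-Gaussian with an absolute constant. The former have variance $1/12$, and for $T\ne T'$ the latter have variance at least $1/12$. By Bernstein's inequality and a union bound, outside an event of probability $Cs^{2k}e^{-cn}\to0$,
$$\|\ell_T\|_n\le1.1/\sqrt{12},\qquad\|\ell_T-\ell_{T'}\|_n\ge0.9/\sqrt{12}$$
for all $T\ne T'$. It follows that $\tau/6\le\|f_T-f_{T'}\|_n\le2\tau/3$.

The pairwise Kullback–Leibler divergences are at most $n\tau^2/\sigma^2\le Cc_1^2k\log s$. For small $c_1$, this is at most $\frac14\log|\mathcal S|$. Fano's inequality then gives
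$$\mathcal R_n\ge c\tau^2\ge c'(\log s/n)^{2/3}.$$
This completes (a).

*The Matérn lower bound.* Fix $d\le s$, and let $\gamma$ equal $L/d$ on the first $d$ coordinates and zero elsewhere. Take a nonzero smooth function $g$ with compact support in $(0,1)^d$. Form the $M=m^d$ functions
$$g_{\mathbf j}(\mathbf z)=g\{m(z_1,\dots,z_d)-\mathbf j\},\qquad\mathbf j\in\{0,\dots,m-1\}^d.$$
The squared Sobolev norm of order $\alpha$ of $\sum c_{\mathbf j}g_{\mathbf j}$ on $\mathbb R^d$ is at most $Cm^{2\alpha-d}\sum c_{\mathbf j}^2$. For integer $\alpha$ this follows from the disjoint supports, and for other $\alpha$ by interpolation.

The restriction of $\mathcal K$ to $\mathbb R^d$ has as its RKHS the Sobolev space of order $\alpha=\nu+d/2$. Each member extends to $\mathcal H$ with the same RKHS norm. Hence $\mathcal F$ contains every combination with $\sum c_{\mathbf j}^2\le cm^{-2\nu}$.

The $g_{\mathbf j}$ are orthogonal, with squared $L^2(P)$ norm of order $m^{-d}$. After normalization, $\Lambda=O(M)$. Take $m=\lfloor n^{1/(2\nu+2d)}\rfloor$, so that $M\le\sqrt n$. The two facts give
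$$\mathcal R_n\ge c\min(m^{-2\nu-d},m^d/n)\ge c'n^{-(2\nu+d)/(2\nu+2d)}.$$
For a sufficiently large fixed $d$, this is at least $c'n^{-1/2-\varepsilon}$. If $s\ge n$, the search lower bound supplies the second term in (b). If $s<n$, that term is $o(n^{-1/2-\varepsilon})$ because $\varepsilon<1/6$. □

## Appendix B. Discussion about the Entropy Assumption

Assumption 2 of [1] requires the class
$$\mathcal B=\left\{\frac{h(\gamma\circ\cdot)-h_0(\gamma_0\circ\cdot)}{\|h\|_{\mathcal H}^2+\|h_0\|_{\mathcal H}^2+\rho(\gamma)^2+\rho(\gamma_0)^2}:h\in\mathcal H,\ \gamma\in\mathbb R^s\right\}$$
to have $\|\cdot\|_n$-entropy at most $C_3u^{-2\psi}$ at every radius $u$. Large scaling vectors limit the exponent, however smooth the kernel is.

**Proposition A1.** *Let the kernel and design be as in Theorem 3, with $h_0$ and $\gamma_0$ fixed. If $0<\psi<s/(s+2)$, then for every constant $C_3$ the entropy bound fails with probability tending to one.*

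**Proof.** Work on the event (A13), and suppose the bound holds. Fix a large integer $T$ and let $\gamma=(T,\dots,T)$. For large $n$, (A13) gives $\eta_1\le2C_1T^{-s}$.

Since $\mathcal H$ is infinite-dimensional, it contains nonzero functions vanishing at every $\gamma\circ\mathbf z_i$. The sphere $\|h\|_{\mathcal H}=T$ therefore has the same evaluation vectors as the ball of radius $T$. On this sphere, the denominator in $\mathcal B$ is constant and at most $CT^2$. Thus $\mathcal B$ contains a translate of an ellipsoid with semi-axes at least $c\sqrt{\eta_k}/T$.

By (A3), $\eta_k\le CT^2k^{-1/\psi}$. Consequently
$$1=\sum_k\eta_k\le C\sum_k\min(T^{-s},T^2k^{-1/\psi})\le C'T^{(s+2)\psi-s},$$
where $C'$ does not depend on $T$ or $n$. This is false for large $T$. □

For the unrestricted estimator, the rate $n^{-1/(1+\psi)}$ of [1] is therefore never faster than $n^{-(s+2)/(2s+2)}$. With the 36 features of the second simulation in [1], the exponent is at most $19/37$. Theorem 3 raises it to one, up to logarithmic factors, for the Gaussian kernel used there.
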